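\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\title{The Price of Deleting Data in\\ Differentially Private Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how the regret of $(\eps,\delta)$-differentially private online convex optimization depends on how long the learner may keep each loss function. Without privacy, one gradient per loss is enough. With privacy, we show that keeping data helps by a polynomial factor, and we determine the trade-off in high dimension.

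Suppose that each loss can be queried polynomially often for $w$ rounds and is then deleted. Against oblivious adversaries, the minimax regret is $\widetilde\Theta(d^{1/4}\sqrt{T/\eps})$ for $w\le\sqrt d/\eps$, and $\widetilde\Theta(d^{1/3}\eps^{-2/3}w^{-1/6}\sqrt T)$ for $\sqrt d/\eps\le w\le d^{7/8}/\eps$. This holds whenever the stated rate lies between $T/\sqrt d$ and $T$. In particular, DP-FTRL is optimal among streaming algorithms for all $T\le d^{3/2}/\eps$, and an algorithm that revisits its data does strictly better. The lower bound rests on a direct-sum theorem for learners that delete data. The upper bound comes from a Langevin algorithm that replays recent losses.
\end{abstract}

\section{Introduction}

In online convex optimization (OCO), a learner picks points $x_1,\dots,x_T$ from a convex set $\K\subset\R^d$. After picking $x_t$ it pays $l_t(x_t)$, where $l_t$ is a convex Lipschitz function. Its \emph{regret} is $\E\sum_t l_t(x_t)-\min_{x\in\K}\sum_t l_t(x)$. Throughout, the losses are fixed in advance by an \emph{oblivious} adversary.

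\paragraph{Differentially Private OCO (DP-OCO).}
Here each loss is one person's data, and the whole sequence of decisions must be $(\eps,\delta)$-differentially private \citep{JKT12,ST13}. The known algorithms fall into two families. Gradient methods such as DP-FTRL \citep{K21} take one gradient of each loss and never look at it again. They have regret $\widetilde O(d^{1/4}\sqrt{T/\eps})$.\footnote{The tilde hides polylogarithmic factors in $T$, $d$, $1/\delta$ and the number of queries.}

The second family, started by \citet{AFKT23} and \citet{AKST23a}, repeatedly samples from a distribution built from \emph{all} past losses. Our starting point is the work of \citet{AKST23b}, who used regularized Gibbs measures to obtain regret $\widetilde O(\sqrt T+\sqrt d\,T^{1/3}/\eps+\sqrt d\,T^{3/8}/\eps^{3/4})$ without smoothness. \citet{AKLT24} improved this to $\widetilde O(\sqrt T+\sqrt d\,T^{1/3}/\eps^{2/3})$. Recently \citet{A26} obtained $\widetilde O(d^2\sqrt T+d^5/\eps)$ in time $T^{O(d)}$. None of these bounds improves on DP-FTRL when $T\le d^{3/2}/\eps$. The best lower bound we know of is the one inherited from the stochastic problem, $\Omega(\min\{T,\sqrt T+\sqrt d/\eps\})$ \citep{BST14}.

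\paragraph{Data retention.}
The two families treat personal data very differently. A Gibbs sampler has to evaluate the first person's loss in the last round. This is impossible if the data stays on a device that has gone offline, or if it must be deleted after a fixed period. Is keeping the data necessary, and how much is it worth?

We say that a learner has \emph{retention} $w$ if it queries values and gradients of each loss only during the $w$ rounds after that loss arrives. It may query at any points, and it may remember all the answers forever. The case $w=1$ contains every streaming method, including those that use momentum, adaptive preconditioning, correlated noise or many local steps. Define
\begin{equation}\label{eq:B}
B_w=\min\Big\{\frac{\sqrt d}{\eps},\ \Big(\frac{d^2}{\eps^4w}\Big)^{1/3}\Big\}.
\end{equation}
Our main result, Theorem~\ref{thm:main}, shows that the minimax regret of private learners with retention $w$ and polynomially many queries is
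\[
\widetilde\Theta\big(\min\{T,\sqrt{TB_w}\}\big)\qquad\text{whenever } T\le dB_w\text{ and } w\le d^{7/8}/\eps .
\]
The condition $T\le dB_w$ says that the average regret is at least $1/\sqrt d$. This is also the usual range for optimality statements about non-private gradient methods.

Table~\ref{tab:main} spells the result out. DP-FTRL is optimal among streaming algorithms in the whole range $T\le d^{3/2}/\eps$. Keeping data for up to $\sqrt d/\eps$ rounds does not help. Past that threshold the regret falls like $w^{-1/6}$. Our upper bound holds for all $T$ and $w$, and at $w=T$ it improves the privacy term of \citet{AKLT24} by a factor $d^{1/6}$. We do not determine the minimax regret when $T>dB_w$ or $w>d^{7/8}/\eps$.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}\hline
Retention $w$ & Previous lower & Previous upper & This paper (tight)\\\hline
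$1\le w\le\sqrt d/\eps$ & $\sqrt T+\sqrt d/\eps$ & $d^{1/4}\sqrt{T/\eps}$ & $d^{1/4}\sqrt{T/\eps}$\\\hline
$\sqrt d/\eps\le w\le d^{7/8}/\eps$ & $\sqrt T+\sqrt d/\eps$ & $d^{1/4}\sqrt{T/\eps}$ & $d^{1/3}\eps^{-2/3}w^{-1/6}\sqrt T$\\\hline
\end{tabular}
\caption{Regret of DP-OCO for $\max\{w,\sqrt d/\eps\}\le T\le dB_w$, omitting logarithmic factors. The previous upper bound is that of \citet{K21}.}
\label{tab:main}
\end{table}

\paragraph{Techniques and related work.}
An adversary would like to play many short games, each confined to a small ball around the solution of the previous one. The obstacle is convexity: a penalty that confines the learner also penalizes the distant final comparator. We remove the penalty along a thin cone that points at that comparator. The learner cannot find the cone until later games have revealed its direction, and by then the loss has been deleted. This gives a direct-sum theorem (Theorem~\ref{thm:sum}). Hiding a direction from gradient queries is an idea from parallel optimization \citep{N94}, and our construction is modelled on the wall function of \citet{BJLLS19}.

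The short games are analyzed by fingerprinting \citep{BUV14}, in the score-function form of \citet{CWZ23}. For large $w$ we apply it to a randomly rotated covariance with geometrically decreasing eigenvalues. See \citet{KMS22} for earlier fingerprinting bounds on covariances.

Our algorithm keeps the regularized Gibbs measure of \citet{AKST23b} as its target, but follows it by Langevin steps rather than resampling. Private Langevin dynamics were studied offline by \citet{GTU23}, and we use the Wasserstein analysis of \citet{DMM19}. The new ingredient is a maximum principle (Lemma~\ref{lem:max}) that bounds the regret without requiring the chain to mix.

Limited retention has been studied without privacy by \citet{ILMS24}, in a model that also forbids keeping summaries of old data.

\section{Preliminaries}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The unit ball of $\R^d$ is $\Ball$, and $\Pi_\K$ is the projection onto $\K$. For a convex function $l$, $\nabla l(x)$ is the subgradient of least norm. $W_2$ is the quadratic Wasserstein distance, and $\mathcal H(\nu)=\int\nu\log\nu$. The letter $c$ denotes positive absolute constants.

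\paragraph{Problem Setting.}
The domain $\K\subseteq\Ball$ is closed and convex. The losses come from the class $\mathcal L$ of convex $1$-Lipschitz functions on $\R^d$. Other radii and Lipschitz constants follow by scaling. We write $\mathcal R_T$ for the worst-case regret of a learner over $\mathcal L^T$.

A learner is \emph{$(\eps,\delta)$-private} if
\[
\Pr(x_{1:T}\in O\mid l_{1:T})\le e^\eps\Pr(x_{1:T}\in O\mid l'_{1:T})+\delta
\]
for every measurable $O$ and all $l_{1:T},l'_{1:T}\in\mathcal L^T$ that differ in one round. We always take $0<\eps\le1$ and $0<\delta\le1/2$.

\begin{definition}
A \emph{query} to $l_t$ at $x\in\R^d$ returns $(l_t(x),\nabla l_t(x))$. For an integer $1\le w\le T$, a learner has \emph{retention $w$} and \emph{query budget $Q\ge1$} if it accesses the losses through at most $Q$ queries in total, and queries $l_t$ only after playing $x_t$ and before playing $x_{t+w}$.
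\end{definition}

Computation and memory are unrestricted. The query points and the internal state need not be private.

In all lower bounds, including the lemmas of Section~\ref{sec:est}, we assume that $\K=\Ball$, that $\delta\le\eps/d$, and that $d$ exceeds an absolute constant.

\section{Preliminary results for private estimators}\label{sec:est}

The lower bounds use two facts, both proved in Appendix~\ref{app:est}. The first is the standard fingerprinting bound for a Gaussian mean.

\begin{lemma}[Hidden direction]\label{lem:mean}
Let $u,\zeta_1,\dots,\zeta_n$ be independent $N(0,I/d)$ vectors. Let $M\in\R^d$ be an $(\eps,\delta)$-private function of the records $u+\zeta_1,\dots,u+\zeta_n$, with $\|M\|\le\rho$. Then $\E\ip uM\le4\eps n\rho/\sqrt d$.
\end{lemma}

The second says that a private algorithm cannot find many directions that avoid a hidden subspace. Split the coordinates into $L$ blocks of equal size, and let $E_\ell$ be the projection onto block $\ell$. Let $O$ be a uniformly random orthogonal matrix, and put
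\[
\Lambda=\sum_{\ell=1}^L2^{1-\ell}E_\ell,\qquad P_\ell=O^\top E_\ell O .
\]

\begin{lemma}[Hidden subspace]\label{lem:flag}
Let $G_1,\dots,G_n$ be $d\times d$ matrices of independent standard Gaussians, independent of $O$. Let the symmetric matrix $Z$ be an $(\eps,\delta)$-private function of the records $A_t=G_t\Lambda O$, with $\|Z\|_F\le\rho$. Then
\[
\E\tr(P_1Z)\ge\frac1L\,\E\tr Z-\frac{3L^2\eps n\rho}{\sqrt d}.
\]
\end{lemma}

\section{Algorithm and main result}

Algorithm~\ref{alg:replay} works in epochs of $m$ batches, each of $b$ rounds. It discards the losses of an epoch when that epoch ends. Within an epoch it runs Langevin dynamics on a regularized sum of the losses seen so far, in which the newest batch has about $\sqrt m$ times the weight of the others. One heavy use and $m$ light uses of a loss then cost about the same amount of privacy. In the algorithm, the gradient of a weighted sum means the weighted sum of the gradients of its terms.

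\begin{algorithm}[t]
\caption{Private Langevin Replay}\label{alg:replay}
\textbf{Inputs:} integers $b,m\ge1$ and $N\ge2$, regularization $\lambda>0$, noise level $\sigma>0$\;
Set $h=1/N$, $\kappa=m^{-1/2}$, $s=\sigma\sqrt h/\lambda$ and $\theta=(1-h\kappa)\sigma^2/(2\kappa\lambda)$. Pick any $y\in\K$\;
\For{each epoch of $mb$ rounds}{
Draw $X_0\sim N(y,(\theta/\lambda+s^2)I)$ and set $F_0=0$\;
\For{$j=1$ to $m$}{
\emph{Rehearsal:} draw $i$ uniformly from $\{0,\dots,N-1\}$. On a copy of the state, run the first $i$ steps of the loop below with $f_j$ replaced by $0$. Call the resulting point $X'$\;
Play $\Pi_\K(X')$ for $b$ rounds. Let $f_j$ be the sum of $l_t+\dist(\cdot,\K)$ over these rounds\;
\For{$\tau=(j-1)N$ to $jN-1$}{
$g_\tau=\nabla f_j(X_\tau)+\kappa\nabla F_\tau(X_\tau)+\kappa\lambda(X_\tau-y)$\;
$X_{\tau+1}=X_\tau-(h/\lambda)g_\tau+s\xi_\tau$, with fresh $\xi_\tau\sim N(0,I)$\;
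$F_{\tau+1}=F_\tau+hf_j$\;
}}
Set $y\leftarrow\Pi_\K(X_{mN})$ and discard the losses of this epoch\;
}
\end{algorithm}

\begin{theorem}[Regret and privacy]\label{thm:upper}
Let $\sqrt d/\eps\le w\le T$. Run Algorithm~\ref{alg:replay} with
\[
b=\lceil B_w\rceil,\qquad m=\lfloor w/b\rfloor,\qquad \lambda=\sqrt{Tb}\,\log(2T/\delta),\qquad \sigma=10\sqrt{\log(1/\delta)}/\eps,
\]
and with $N$ a sufficiently large polynomial in $T$ and $\log(1/\delta)$. The algorithm is $(\eps,\delta)$-private, has retention $w$, and satisfies
\[
\mathcal R_T=O\big(\sqrt{T(1+B_w)}\,\log(2T/\delta)\big).
\]
It makes polynomially many queries and projections, and switches its decision at most $T/b$ times.
\end{theorem}

The proof is in Appendices~\ref{app:regret} and~\ref{app:privacy}.

\subsection{Matching lower bounds}

\begin{definition}
A distribution over pairs $(f_{1:w},u)\in\mathcal L^w\times\Ball$ is \emph{$R$-hard} if every $(\eps,\delta)$-private learner on $\Ball$, even one with unrestricted access to all past losses, has $\E\sum_{t=1}^w(f_t(x_t)-f_t(u))\ge R$.
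\end{definition}

\begin{theorem}[Direct sum]\label{thm:sum}
Suppose there is an $R$-hard distribution of length $w$. Let $k\ge1$ be an integer with
\[
(2k-1)w\le T\qquad\text{and}\qquad k\le\frac{d}{3600\log(QTd)}\Big(\frac Rw\Big)^2 .
\]
Then every $(\eps,\delta)$-private learner with retention $w$ and query budget $Q$ has $\mathcal R_T\ge\sqrt k\,R/20$.
\end{theorem}

\begin{theorem}[Hard distributions]\label{thm:hard}
There is an $R$-hard distribution of length $w$ with
\begin{enumerate}
\item[(a)] $R=cw$, if $w\le\lceil\sqrt d/\eps\rceil$;
\item[(b)] $R=c\sqrt{wB_w}/\log^{9/2}d$, if $\sqrt d/\eps\le w\le d^{7/8}/\eps$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}. Together with Theorem~\ref{thm:upper} they give the main result.

\begin{theorem}[Regret versus retention]\label{thm:main}
Consider an $(\eps,\delta)$-private learner on $\Ball$ with retention $w$ and query budget $Q$, where $\delta\le\eps/d$. If $w\le\sqrt d/\eps$, then
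\begin{equation}\label{eq:stream}
\mathcal R_T\ge c\min\Big\{T,\ d^{1/4}\sqrt{T/\eps},\ \frac{d}{\eps\sqrt{\log(QTd)}}\Big\}.
\end{equation}
For every $w\le d^{7/8}/\eps$,
\begin{equation}\label{eq:general}
\mathcal R_T=\widetilde\Omega\big(\min\{T,\ \sqrt{TB_w},\ \sqrt d\,B_w\}\big).
\end{equation}
Consequently, if $w\le d^{7/8}/\eps$ and $T\le dB_w$, and $Q$ is a sufficiently large polynomial in $T$ and $\log(1/\delta)$, the minimax regret is $\widetilde\Theta(\min\{T,\sqrt{TB_w}\})$.
\end{theorem}

\begin{proof}
Suppose there is an $R$-hard distribution of length $w'$, where $w\le w'\le T$. The learner also has retention $w'$. The largest $k$ with $(2k-1)w'\le T$ is at least $T/(3w')$, so Theorem~\ref{thm:sum} gives
\[
\mathcal R_T\ge c\min\Big\{R\sqrt{T/w'},\ \frac{R^2}{w'}\sqrt{\frac d{\log(QTd)}}\Big\}.
\]
If no $k\ge1$ is admissible, the same inequality follows from $\mathcal R_T\ge R$, which holds by padding with zero losses.

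For \eqref{eq:stream}, take $w'=\min\{T,\lceil\sqrt d/\eps\rceil\}$ and use Theorem~\ref{thm:hard}(a). When $w'=T$, use $\mathcal R_T\ge R$ directly. This also proves \eqref{eq:general} for $w\le\sqrt d/\eps$. For larger $w$, take $w'=w$ and use Theorem~\ref{thm:hard}(b).

Finally, $T\le dB_w$ implies $\sqrt{TB_w}\le\sqrt d\,B_w$. The matching upper bound is Theorem~\ref{thm:upper} when $w\ge\sqrt d/\eps$. Otherwise it is the better of a constant decision and DP-FTRL, which has retention $1$ and regret $\widetilde O(d^{1/4}\sqrt{T/\eps})$ \citep{K21}.
\end{proof}

\appendix

\section{Useful Results}

Let $\mathcal P$ be the set of probability densities on $\R^d$ with finite second moment and finite $\mathcal H$.

\begin{lemma}[{\citealp[Lemma~5]{DMM19}}]\label{lem:heat}
Let $p$ be a distribution with finite second moment, and let $q=p*N(0,s^2I)$. For every $\nu\in\mathcal P$,
\[
W_2^2(q,\nu)\le W_2^2(p,\nu)-s^2\big(\mathcal H(q)-\mathcal H(\nu)\big).
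\]
\end{lemma}

\begin{lemma}[\citealp{T96}]\label{lem:tal}
If $\pi=N(y,v^2I)$ and $\nu\in\mathcal P$, then $W_2^2(\pi,\nu)\le2v^2\KL(\nu\|\pi)$.
\end{lemma}

\begin{lemma}[\citealp{BS16}]\label{lem:zcdp}
Consider an adaptive sequence of Gaussian mechanisms with noise $N(0,s^2I)$, run on two inputs. Suppose that, given any common history, the two means at step $i$ are within distance $\Delta_i$. Let $\varrho=\sum_i\Delta_i^2/(2s^2)$. Then the two transcripts are $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-indistinguishable.
\end{lemma}

\section{Proofs of the results on private estimators}\label{app:est}

Both lemmas follow from an integration by parts and the following standard consequence of privacy.

\begin{lemma}\label{lem:score}
Let $M\in\R^D$, with $D\le d^2$, be an $(\eps,\delta)$-private function of independent records, and let $\|M\|\le\rho$. Let $S\in\R^D$ be a function of a single record, with mean $0$ and covariance $v^2I$. Then $|\E\ip MS|\le4\eps v\rho$.
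\end{lemma}

\begin{proof}
Let $M'$ be the output when that record is replaced by an independent copy. Condition on the records and the copy, and put $\phi=\ip MS$ and $\phi'=\ip{M'}S$. Both are bounded by $\rho\|S\|$ in absolute value. Integrating tail probabilities gives
\[
\E\phi_+\le e^\eps\,\E\phi'_++\delta\rho\|S\|,\qquad \E\phi_-\ge e^{-\eps}\,\E\phi'_--\delta\rho\|S\|.
\]
So $\E\phi\le\E\phi'+2\eps\E|\phi'|+2\delta\rho\|S\|$.

Now remove the conditioning. Since $M'$ and $S$ are independent, $\E\phi'=0$ and $\E|\phi'|\le v\rho$. Also $\delta\,\E\|S\|\le\delta vd\le\eps v$. Hence $\E\ip MS\le4\eps v\rho$. The same argument applies to $-M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
The centered Gaussian vector $u-\sum_t\zeta_t$ is uncorrelated with every record $u+\zeta_t$, so it is independent of $M$. Thus $\E\ip uM=\sum_t\E\ip{\zeta_t}M$. Apply Lemma~\ref{lem:score} to each term, conditionally on $u$, with $v=d^{-1/2}$.
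\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flag}]
Put $\tilde Z=OZO^\top$. Fix a coordinate $i$ in block $\ell$ and a coordinate $j$ in block $\ell+1$. Let $\Omega=e_ie_j^\top-e_je_i^\top$ and $\phi(O)=\E[\tilde Z_{ij}\mid O]$. The law of $O$ is invariant under rotations, so the derivative of $\E\phi(e^{z\Omega}O)$ at $z=0$ vanishes. We may differentiate under the integral, because $Z$ is bounded and the records have Gaussian densities.

There are two contributions. With $Z$ held fixed, the derivative of $\tilde Z_{ij}$ is $(\Omega\tilde Z-\tilde Z\Omega)_{ij}=\tilde Z_{jj}-\tilde Z_{ii}$. The log-density of $A_t$ given $O$ is $-\frac12\|A_tO^\top\Lambda^{-1}\|_F^2$ up to a constant, and its derivative is
\[
\ip{G_t}{G_t\Lambda\Omega\Lambda^{-1}}=\big(2-\tfrac12\big)(G_t^\top G_t)_{ij}.
\]
Therefore $\E[\tilde Z_{ii}-\tilde Z_{jj}]=\frac32\sum_t\E[\tilde Z_{ij}(G_t^\top G_t)_{ij}]$. Summing over $i$ and $j$,
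\[
\frac dL\,\E\tr\big((P_\ell-P_{\ell+1})Z\big)=\frac32\sum_t\E\ip{M}{S_t},
\]
where $M$ and $S_t$ are the $(\ell,\ell+1)$ blocks of $\tilde Z$ and $G_t^\top G_t$.

The entries of $S_t$ are centered and uncorrelated, with variance $d$. Lemma~\ref{lem:score}, applied conditionally on $O$, gives
\[
\big|\E\tr(P_\ell Z)-\E\tr(P_{\ell+1}Z)\big|\le6L\eps n\rho/\sqrt d .
\]
So $\E\tr(P_1Z)\ge\E\tr(P_\ell Z)-6(\ell-1)L\eps n\rho/\sqrt d$ for each $\ell$. Average over $\ell$ and use $\sum_\ell P_\ell=I$.
\end{proof}

\section{Analysis of Algorithm~\ref{alg:replay}}\label{app:regret}

Since $B_w\le\sqrt d/\eps\le w$, we have $b\le w$ and $w/2\le mb\le w$. The claims about retention, queries and switches are immediate. Note that $d\le T^2$ and $1/\eps\le T$. Below, ``polynomial'' means polynomial in $T$ and $\log(1/\delta)$, uniformly in $N$. We complete the last epoch with zero losses.

Fix an epoch and condition on its anchor $y$. Each $f_j$ is $2b$-Lipschitz and each $F_\tau$ is $2w$-Lipschitz. Write $j(\tau)$ for the batch of step $\tau$. Let $q_\tau$ be the law of $X_\tau$. Let $p_0=N(y,(\theta/\lambda)I)$, and let $p_{\tau+1}$ be the law of $X_\tau-(h/\lambda)g_\tau$. Then $q_\tau=p_\tau*N(0,s^2I)\in\mathcal P$. For $\nu\in\mathcal P$, define
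\begin{gather*}
A_\tau=h\sum_{\tau'<\tau}\E f_{j(\tau')}(X_{\tau'}),\qquad
\mathcal F_\tau(\nu)=\E_\nu F_\tau+\theta\KL(\nu\|p_0),\\
\Psi_\tau(\nu)=\frac\lambda2W_2^2(p_\tau,\nu)+A_\tau-\mathcal F_\tau(\nu).
\end{gather*}
The minimizer of $\mathcal F_\tau$ is the Gibbs measure of $F_\tau+\frac\lambda2\|\cdot-y\|^2$ at temperature $\theta$. Replaying old losses can increase $\Psi_\tau(\nu)$ for a particular comparator $\nu$. The next lemma shows that it cannot increase the supremum over $\nu$, apart from discretization error.

\begin{lemma}[Maximum principle]\label{lem:max}
Let $e_\tau=\frac{h^2}{2\lambda}\E\|g_\tau\|^2$. Then $\sup_{\nu\in\mathcal P}\Psi_\tau(\nu)\le\sum_{\tau'<\tau}e_{\tau'}$.
\end{lemma}

\begin{proof}
The case $\tau=0$ is Lemma~\ref{lem:tal}. For the induction step, put $f=f_{j(\tau)}$ and
\[
U=f+\kappa F_\tau+\frac{\kappa\lambda}2\|\cdot-y\|^2 .
\]
This function is $\kappa\lambda$-strongly convex, and $g_\tau\in\partial U(X_\tau)$. So for every $z$,
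\[
\frac\lambda2\Big\|X_\tau-\frac h\lambda g_\tau-z\Big\|^2\le(1-h\kappa)\frac\lambda2\|X_\tau-z\|^2-h\big(U(X_\tau)-U(z)\big)+\frac{h^2}{2\lambda}\|g_\tau\|^2 .
\]
Integrate this over an optimal coupling of $q_\tau$ and $\nu$, and bound $W_2^2(q_\tau,\nu)$ by Lemma~\ref{lem:heat}. The choice of $\theta$ gives $(1-h\kappa)\lambda s^2/2=h\kappa\theta$. Also $\theta\KL(\nu\|p_0)$ equals $\theta\mathcal H(\nu)+\frac\lambda2\E_\nu\|\cdot-y\|^2$ up to a constant. We obtain
\[
\frac\lambda2W_2^2(p_{\tau+1},\nu)\le(1-h\kappa)\frac\lambda2W_2^2(p_\tau,\nu)-h(\E_{q_\tau}f-\E_\nu f)-h\kappa\big(\mathcal F_\tau(q_\tau)-\mathcal F_\tau(\nu)\big)+e_\tau .
\]
Add $A_{\tau+1}-\mathcal F_{\tau+1}(\nu)=A_\tau-\mathcal F_\tau(\nu)+h(\E_{q_\tau}f-\E_\nu f)$ to both sides. This gives
\[
\Psi_{\tau+1}(\nu)\le(1-h\kappa)\Psi_\tau(\nu)+h\kappa\big(A_\tau-\mathcal F_\tau(q_\tau)\big)+e_\tau .
\]
Since $A_\tau-\mathcal F_\tau(q_\tau)\le\Psi_\tau(q_\tau)$, the right side is at most $\sup\Psi_\tau+e_\tau$.
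\end{proof}

The quantity $A_{mN}$ evaluates each batch at points computed after seeing it. The rehearsal removes this lookahead. The proof is a discrete version of the synchronous coupling that \citet{AKST23b}, following \citet{GTU23}, use to compare Gibbs measures.

\begin{lemma}[Rehearsal]\label{lem:reh}
The expected loss of the algorithm in the epoch is at most $A_{mN}+16mb^2/\lambda$.
\end{lemma}

\begin{proof}
Fix a batch $j$ and put $F=F_{(j-1)N}$. Only marginal laws matter, so we may drive the rehearsal and the real loop with the same noise. Let $D_i$ be their difference after $i$ steps. Then $D_0=0$ and
\[
D_{i+1}=(1-h\kappa)D_i-\frac{h\kappa}\lambda v_i-\frac h\lambda v_i'.
\]
Here $v_i$ is the difference of the subgradients of $F$ at the two points, and $v_i'$ collects the terms involving $f_j$. We have $\ip{v_i}{D_i}\ge0$ by convexity, $\|v_i\|\le4w$ and $\|v'_i\|\le4b$. Hence
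\[
\|D_{i+1}\|\le\sqrt{\|D_i\|^2+(4hw/\lambda)^2}+4hb/\lambda .
\]
By induction $\|D_i\|\le4\sqrt i\,hw/\lambda+4ihb/\lambda$. This is at most $8b/\lambda$ when $i\le N$ and $N\ge w^2$.

The losses are $1$-Lipschitz, so the loss paid in the batch is at most $f_j(X')$. The length of the rehearsal is uniform, so
\[
\E f_j(X')\le h\sum_{i<N}\E f_j(X_{(j-1)N+i})+2b\cdot 8b/\lambda .
\]
Sum over $j$.
\end{proof}

\begin{proof}[Proof of the regret bound in Theorem~\ref{thm:upper}]
Unrolling the recursion for $X_\tau-y$ gives
\[
(\E\|X_\tau-y\|^2)^{1/2}\le4wm/\lambda+\sqrt{d\theta/\lambda}+\sigma\sqrt{d(m+1)}/\lambda .
\]
So $\E\|g_\tau\|^2$ is polynomially bounded, and $\sum_{\tau<mN}e_\tau$ is at most a polynomial divided by $N$. Take $N\ge w^2$ so large that this sum and $\lambda s\sqrt d$ are both at most $1/T$.

Fix $x^*\in\K$ and let $\nu=N(x^*,\omega^2(\theta/\lambda)I)$. Choose $\omega\le1$, inverse polynomially small, so that $\eta=\omega\sqrt{d\theta/\lambda}$ satisfies $(w+\lambda)\eta\le1/T$. Then
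\[
\mathcal F_{mN}(\nu)\le F_{mN}(x^*)+2w\eta+\frac\lambda2\|y-x^*\|^2+\theta d\log(1/\omega).
\]
Here $F_{mN}(x^*)$ is the loss of $x^*$ in the epoch.

Let $y'$ be the next anchor and put $D=(\E\|y'-x^*\|^2)^{1/2}\le2$. Projection is non-expansive, so $D\le W_2(p_{mN},\nu)+\eta+s\sqrt d$. It follows that $W_2^2(p_{mN},\nu)\ge D^2-4(\eta+s\sqrt d)$. By Lemmas~\ref{lem:max} and~\ref{lem:reh}, the regret against $x^*$ in the epoch is at most
\[
\frac\lambda2\big(\|y-x^*\|^2-\E\|y'-x^*\|^2\big)+\theta d\log(1/\omega)+\frac{16mb^2}\lambda+O(1/T).
\]

There are at most $2T/(mb)$ epochs, and the first term telescopes to at most $2\lambda$. Since $b\sqrt m\ge\sqrt{bw/2}$ and $d/\eps^2=B_w^{3/2}\sqrt w\le b^{3/2}\sqrt w$,
\[
\frac{\theta d}{mb}\le\frac{\sigma^2d}{2\lambda b\sqrt m}\le\frac{71\,b\log(1/\delta)}\lambda .
\]
Therefore $\mathcal R_T=O(\lambda+Tb\log^2(2T/\delta)/\lambda)$, which is the claimed bound.
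\end{proof}

\section{Privacy Analysis}\label{app:privacy}

We prove that even the sequence of all iterates, including those of the rehearsals, is private. Condition on the lengths of the rehearsals, which are independent of the data. Given the earlier iterates, the draw of $X_0$ does not use the losses, and every other step is a Gaussian mechanism with noise $N(0,s^2I)$.

Change one loss. Only steps in its own epoch are affected, and its weight in $F_\tau$ is at most $1$. So $g_\tau$ changes by at most $2(1+\kappa)\le4$ in the $N$ real steps of its own batch. It changes by at most $2\kappa$ in each of the other steps of the epoch, of which there are at most $2mN$. In Lemma~\ref{lem:zcdp} we may therefore take
\[
\varrho=\frac{(h/\lambda)^2}{2s^2}\big(16N+8mN\kappa^2\big)=\frac{12}{\sigma^2}.
\]
Our choice of $\sigma$ gives $\varrho+2\sqrt{\varrho\log(1/\delta)}\le0.18\eps+0.7\eps\le\eps$. This completes the proof of Theorem~\ref{thm:upper}.\qed

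\section{Proofs of the lower bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:sum}}

Applying a uniformly random rotation to $(f_{1:w},u)$ preserves hardness, so we may assume that the law of $u$ is rotation invariant. Since $\|u\|\le1$, we then have $\E e^{\ip vu}\le e^{\|v\|^2/(2d)}$ for all $v$.

\paragraph{The losses.}
Use $k$ blocks of $w$ rounds, with $w$ zero losses between consecutive blocks and zero losses after the last. For each block $i$, draw an independent sample from the hard distribution. Call its comparator $u_i$, and index its losses $f_t$ by the rounds $t$ of the block. Put
\begin{gather*}
r=\frac1{5\sqrt k},\qquad z_i=r\sum_{i'<i}u_{i'},\qquad x^*=z_{k+1},\\
\Delta_i=x^*-z_{i+1},\qquad \gamma=\sqrt{\log(QTd)/d}.
\end{gather*}
For a round $t$ in block $i$, define the \emph{ideal} loss $\bar l_t$ and the \emph{real} loss $l_t$ by
\[
\bar l_t(x)=\frac r2\,\big(f_t+\dist(\cdot,\Ball)\big)\Big(\frac{x-z_i}r\Big),\qquad
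l_t(x)=\min_{0\le\tau\le1}\big[\bar l_t(x-\tau\Delta_i)+\tau\gamma\big].
\]
Both belong to $\mathcal L$. The adversary plays the real losses. Taking $\tau=1$ shows that
\begin{equation}\label{eq:comp}
l_t(x^*)\le\bar l_t(z_{i+1})+\gamma=\tfrac r2f_t(u_i)+\gamma .
\end{equation}

\paragraph{When the two losses agree.}
Call $x$ \emph{good} for $t$ if $v=\nabla\bar l_t(x)$ satisfies $\ip v{\Delta_i}\le\gamma$. In that case, for all $x'$ and all $\tau\ge0$,
\[
\bar l_t(x'-\tau\Delta_i)+\tau\gamma\ge\bar l_t(x)+\ip v{x'-x}.
\]
Since also $l_t\le\bar l_t$, we get $l_t(x)=\bar l_t(x)$ and $v\in\partial l_t(x)\subseteq\partial\bar l_t(x)$. So $v$ is the subgradient of least norm for $l_t$ as well. A query at a good point therefore has the same answer for both losses.

\paragraph{Coupling the two runs.}
Run the learner on the ideal losses, and let $\bar x_t$ be its decisions. Let $\mathcal E$ be the event that all of the following hold:
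\begin{itemize}
\item for every round $t$ of every block, $\bar x_t$ is good for $t$;
\item every query to such a loss $\bar l_t$ is made at a point that is good for $t$;
\item $\|x^*\|\le1$.
\end{itemize}

Retention enters here. All queries to block $i$ are made before block $i+1$ begins. So those query points, the decisions in block $i$, and the ideal losses of block $i$ are independent of $\Delta_i$. For any fixed $v$ with $\|v\|\le1$, both $\ip v{\Delta_i}$ and $\ip v{x^*}$ are sub-Gaussian with variance proxy $kr^2/d=1/(25d)$. Each of the at most $Q+T$ points thus fails to be good with probability at most $e^{-25d\gamma^2/2}$. A $\frac12$-net of the sphere of size $5^d$ gives $\Pr(\|x^*\|>1)\le5^de^{-25d/8}\le e^{-d}$. Hence
\[
\Pr(\neg\mathcal E)\le(Q+T)(QTd)^{-12}+e^{-d}\le\gamma .
\]
Now run the learner on the real losses with the same random coins. On $\mathcal E$, induction over the queries shows that the two runs coincide, and $l_t(x_t)=\bar l_t(\bar x_t)$.

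\paragraph{The regret.}
For $t$ in block $i$, let $\hat x_t=\Pi_\Ball((\bar x_t-z_i)/r)$. Since $f_t$ is $1$-Lipschitz, $\bar l_t(\bar x_t)\ge\frac r2f_t(\hat x_t)$. Condition on the earlier blocks, which fixes $z_i$. Changing one $f_t$ in block $i$ changes only $\bar l_t$ among the losses up to the end of that block. So the points $\hat x_t$ are the decisions of an $(\eps,\delta)$-private learner for the losses $f_t$ of the block. By hardness, the sum over all blocks
\[
V=\frac r2\sum_i\sum_{t\in\text{block }i}\big(f_t(\hat x_t)-f_t(u_i)\big)
\]
has $\E V\ge krR/2=\sqrt kR/10$.

On $\mathcal E$, the realized regret on the real losses is at least $V-kw\gamma$ by \eqref{eq:comp}. On every outcome it is at least $-kw$, by comparison with the origin, and $V\le kw$. So the expected regret is at least
\[
\frac{\sqrt kR}{10}-kw\gamma-2kw\Pr(\neg\mathcal E)\ge\frac{\sqrt kR}{10}-3kw\gamma\ge\frac{\sqrt kR}{20}.
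\]
The last step is the assumption on $k$. The real losses are drawn independently of the learner, so some fixed sequence has at least this regret.\qed

\subsection{Proof of Theorem~\ref{thm:hard}}

Below we normalize Gaussian vectors and matrices to make the losses $1$-Lipschitz. If $v\sim N(0,2I/d)$, then $\E[(1+\|v\|)\mathbf 1\{\|v\|>4\}]\le e^{-cd}$. A standard Gaussian $d\times d$ matrix has norm at most $3\sqrt d$ with probability at least $1-e^{-cd}$. Unused rounds have zero loss.

\paragraph{Part (a).}
Let $n=\min\{w,\lfloor\sqrt d/(8\eps)\rfloor\}$, so that $n\ge w/10$. Let $u_1$ and $\zeta_1,\dots,\zeta_n$ be independent $N(0,I/d)$ vectors. For $t\le n$, put
\[
v_t=u_1+\zeta_t,\qquad f_t(x)=-\frac{\ip{v_t}x}{\max\{4,\|v_t\|\}} .
\]
The decision $x_t$ is independent of $\zeta_t$, and $\E\ip{u_1}{x_t}\le\frac12$ by Lemma~\ref{lem:mean}. So $\E f_t(x_t)\ge-\frac18-e^{-cd}$. The comparator $u=u_1/\|u_1\|$ has $\E f_t(u)\le-\frac14\E\|u_1\|+e^{-cd}$. For large $d$ the gap is at least $1/9$ per round.

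\paragraph{Part (b).}
The instance mixes noisy hints with occasional penalties on a hidden subspace. To follow the hints, the learner must keep moving in new directions. By Lemma~\ref{lem:flag}, it cannot find many new directions that avoid the penalty.

\emph{Parameters.} Let $L=\lceil\log_2d\rceil+1$. We assume that $L$ divides $d$. Otherwise we ignore fewer than $L$ coordinates, which changes $d$ by a factor $1-o(1)$ and is absorbed by the slack in \eqref{eq:par}. Put $\omega=\eps w/\sqrt d\in[1,d^{3/8}]$. Then $B_w=\omega^{-1/3}\sqrt d/\eps\ge d^{3/8}$ and $w=\omega^{4/3}B_w$. Define
\[
m=\Big\lceil\frac{\omega^{4/3}}{32L}\Big\rceil,\qquad n=\Big\lfloor\frac{B_w}{6L^2}\Big\rfloor,\qquad q=\frac{\eps n}{\sqrt d},\qquad a=\frac1{2L\sqrt m},\qquad \rho=\frac a{32q}.
\]
Since $m\le2\omega^{4/3}$ and $q\le\omega^{-1/3}/(6L^2)$, for large $d$ we have
\begin{equation}\label{eq:par}
mn\le w,\qquad q\le\frac12,\qquad q^2\sqrt m\le\frac1{20L^4},\qquad m\le\frac{\sqrt d}{16L}.
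\end{equation}
These imply $\sqrt{m/d}\le a/8$ and $\log(1+m/\rho^2)\le\log(1+4d)\le L$.

\emph{The instance.} Draw $O$ as in Section~\ref{sec:est}, and draw independent vectors $u_1,\dots,u_m\sim N(0,I/d)$. There are $m$ phases of $n$ rounds. Each round is independently a \emph{penalty} with probability $q$ and a \emph{hint} otherwise. In phase $j$, with fresh $\zeta_t\sim N(0,I/d)$ and a fresh standard Gaussian matrix $G_t$, the two kinds of loss are
\begin{align*}
\text{hint:}\quad&f_t(x)=\frac{(a-\ip{v_t}x)_+}{\max\{4,\|v_t\|\}},&&v_t=u_j+\zeta_t,\\
\text{penalty:}\quad&f_t(x)=\frac{\|A_tx\|}{\max\{3\sqrt d,\|A_t\|\}},&&A_t=G_t\Lambda O .
\end{align*}

\emph{The comparator.} Let $u=\frac1{2\sqrt m}P_L\sum_ju_j$. Its norm exceeds $1$ with probability at most $e^{-cd}$, and in that case we replace it by $0$. Before this replacement, $\ip{v_t}u$ has mean $a$ and variance $\frac{2m+1}{4mLd}\le\frac1d$. Also $\|\Lambda Ou\|=2^{1-L}\|u\|\le1/d$. Hence $\E f_t(u)\le d^{-1/2}$ in every round.

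\emph{The learner.} The type of round $t$, $\zeta_t$ and $G_t$ are independent of $(x_t,O,u_{1:m})$. By Jensen's inequality, a hint in phase $j$ costs at least $\frac14\E(a-\ip{u_j}{x_t})_+-e^{-cd}$ in expectation.

For a penalty, condition on $x_t$ and $O$. With probability at least $\frac12$, we have both $\|A_t\|\le3\sqrt d$ and $\|A_tx_t\|\ge\frac12\sqrt d\,\|\Lambda Ox_t\|$. Since $\|\Lambda Ox_t\|\ge\|P_1x_t\|$, a penalty costs at least $\frac1{12}\E\|P_1x_t\|$.

Let $y_j$ be the decision in an independent, uniformly random round of phase $j$. The learner's expected average loss over the $mn$ rounds is at least
\begin{equation}\label{eq:two}
\frac1{8m}\sum_j\E(a-\ip{u_j}{y_j})_++\frac q{12m}\sum_j\E\|P_1y_j\|-e^{-cd}.
\end{equation}
Let $\Pi_j$ be the orthogonal projection onto the span of $y_1,\dots,y_{j-1}$, and put $y_j^\perp=y_j-\Pi_jy_j$. Call phase $j$ \emph{new} if $\|y_j^\perp\|>\rho$. Let $\phi$ be the expected fraction of new phases.

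\emph{Case $\phi\le\frac12$.} The projection $\Pi_j$ is independent of $u_j$, so
\[
\E|\ip{u_j}{\Pi_jy_j}|\le\E\|\Pi_ju_j\|\le\sqrt{m/d}\le a/8 .
\]
Condition on the types of all rounds and on all losses other than the hints of phase $j$. The vector $M_j=y_j^\perp\mathbf 1\{j\text{ is not new}\}$ is then a private function of at most $n$ records $v_t$, and $\|M_j\|\le\rho$. Lemma~\ref{lem:mean} gives $\E\ip{u_j}{M_j}\le4q\rho=a/8$. Therefore
\[
\E(a-\ip{u_j}{y_j})_+\ge\E\big[(a-\ip{u_j}{y_j})\mathbf 1\{j\text{ is not new}\}\big]\ge a\Pr(j\text{ is not new})-\frac a4 .
\]
So the first term of \eqref{eq:two} is at least $a/32$.

\emph{Case $\phi>\frac12$.} Let $Y_j=\sum_{i\le j}y_iy_i^\top$, and consider the matrix logarithm $Z=\log(I+Y_m/\rho^2)$. It has rank at most $m$ and norm at most $L$, so $\|Z\|_F\le L\sqrt m$. By the matrix determinant lemma,
\[
\tr Z=\sum_j\log\big(1+y_j^\top(\rho^2I+Y_{j-1})^{-1}y_j\big)\ge\sum_j\log\big(1+\|y_j^\perp\|^2/\rho^2\big).
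\]
Hence $\E\tr Z\ge\phi m\log2$.

Next, take an orthonormal basis of the range of $P_1$ that diagonalizes $P_1Y_mP_1$. For each basis vector $e$, Jensen's inequality gives $e^\top Ze\le\log(1+e^\top Y_me/\rho^2)$. Sum over the basis, and apply Hadamard's inequality to the identity plus the Gram matrix of the vectors $P_1y_j/\rho$. This gives
\[
\tr(P_1Z)\le\log\det\Big(I+\frac{P_1Y_mP_1}{\rho^2}\Big)\le\sum_j\log\Big(1+\frac{\|P_1y_j\|^2}{\rho^2}\Big)\le\frac1\rho\sum_j\|P_1y_j\| .
\]

Condition on the types and the hints, which are independent of $O$. Then $Z$ is a private function of the penalty records $A_t$, and the expected number of these records is $qmn$. Lemma~\ref{lem:flag} and \eqref{eq:par} give
\[
\frac1{m\rho}\sum_j\E\|P_1y_j\|\ge\frac{\phi\log2}L-3L^3q^2\sqrt m\ge\frac1{6L}.
\]
Since $q\rho=a/32$, the second term of \eqref{eq:two} is at least $a/(2304L)$.

\emph{Conclusion.} In both cases the learner's average loss is at least $c/(L^2\sqrt m)$. Since $m\le\sqrt d$, this exceeds twice the comparator's average loss when $d$ is large. Over the $mn$ rounds, the gap is at least
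\[
c\,n\sqrt m/L^2\ge c\,\omega^{2/3}B_w/L^{9/2}=c\sqrt{wB_w}/L^{9/2}.
\]
This completes the proof.\qed

\end{document}
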